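\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\step}[2]{\medskip\noindent{\bf\underline{Step #1.}} #2\par\smallskip}

\begin{document}
\title[Mixed monotone iteration with generic forcing]{Convergence of the mixed monotone iteration for impulsive Hilfer evolution equations with generic forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

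\begin{abstract}
The mixed monotone iterative technique produces two coupled quasi-solutions, and a Lipschitz condition is usually imposed to make them coincide. It is proved that, for a dense $G_\delta$ set of forcing terms, the Lipschitz bound can be replaced by the increments of a continuous increasing majorant with no prescribed modulus of continuity. The setting is an impulsive Hilfer evolution equation with a bounded positive semigroup on a Banach space with a normal cone. The nonlinearity and the majorant are continuous and order bounded. In addition the cone is regular, or the semigroup is compact, or the majorant satisfies a non-compactness condition along monotone sequences. For these forcing terms the iteration converges from every initial pair to a unique mild solution. Every difference of two continuous, order bounded, increasing maps on $L^p$, $1\le p<\infty$, is covered. Counterexamples show that the majorant, the order bound and the additional condition cannot be omitted, and that for orders below one the generic set may contain no H\"older continuous function.
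\end{abstract}
\subjclass[2020]{34A08; 34A37; 34A45; 34G20; 47H07; 54E52}
\keywords{Mixed monotone iteration; Coupled quasi-solutions; Hilfer fractional derivative; Impulsive system; Baire category}
\maketitle

\section{Literature Motivation}

An iteration that approaches a solution from both sides is conclusive when its two sequences meet. Du and Lakshmikantham \cite{DL} developed such a procedure for the problem $x'=g(t,x)$, $x(0)=x_0$, in an ordered Banach space. For operators with an increasing and a decreasing part, Guo and Lakshmikantham \cite{GL} studied the coupled scheme
\begin{equation}\label{eq:iteration}
y_{n+1}=\G(y_n,z_n),\qquad z_{n+1}=\G(z_n,y_n),
\end{equation}
where $\G$ increases in its first argument and decreases in its second. The limits of this scheme are only quasi-solutions. They need not solve the equation, and a classical example of M\"uller \cite{Mu} shows that they can differ even when the equation has exactly one solution. Thus the coincidence of the two limits is a stronger property than uniqueness.

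Chen and Li \cite{CL} applied the scheme to impulsive evolution equations, and Raghavan and Sukavanam \cite{RS} to impulsive equations with a Hilfer derivative. The paper \cite{RS}, which is the starting point of the present one, has three main theorems. The first gives extremal quasi-solutions under a non-compactness condition along monotone sequences. The second places a mild solution between them. It uses a non-compactness condition on arbitrary countable sets, an equicontinuous semigroup and a smallness condition on the impulses. The third makes the quasi-solutions coincide, by Gronwall's lemma, under a Lipschitz condition which gives
\begin{equation}\label{eq:lipschitz}
g(t,z,y)-g(t,y,z)\le c\,(z-y),\qquad y\le z.
\end{equation}
This leaves the question of whether the scheme finds a solution when the nonlinearity is merely continuous.

Baire category offers one approach. Orlicz \cite{Or} proved that most continuous right-hand sides give uniqueness. Lasota and Yorke \cite{LY} proved generic existence in Banach spaces, and Vidossich \cite{Vi} proved generic convergence of successive approximations. In these results the nonlinearity itself varies, and density comes from replacing it by a locally Lipschitz map. They give no information about a prescribed nonlinearity.

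For a prescribed field on $\R^d$, Bressan \cite{Br} proved uniqueness under bounded variation along a cone of directions containing the velocities. Lions and Seeger \cite{LS} proved uniqueness for almost every initial value when the field is increasing in each coordinate. Galeati and Gubinelli \cite{GG} showed that
\[
x'=f(t,x)+w'(t)
\]
is well posed for very irregular $f$ and a prevalent set of sufficiently rough paths $w$. There the forcing $w'$ is a distribution. Gerencs\'er \cite{Ge} obtained regularisation by a continuous random forcing, for fields with a H\"older exponent above a threshold larger than $1/2$. Limits of regularisation by noise were established by Hess-Childs and Rowan \cite{HR}.

In this paper the nonlinearity is fixed and has no prescribed modulus of continuity, and the forcing is piecewise continuous. The system is
\begin{equation}\label{eq:system}
\left\{
\begin{array}{l}
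D_{0+}^{\mu,\nu}x(t)+Ax(t)=g(t,x(t),x(t))+h(t),\quad t\in(0,T],\ t\ne t_k,\\[2pt]
\Delta I_{t_k}^{1-\lambda}x(t_k)=\phi_k(x(t_k),x(t_k)),\quad k=1,\dots,l,\\[2pt]
I_{0+}^{1-\lambda}x(0)=x_0.
\end{array}\right.
\end{equation}
Here $D_{0+}^{\mu,\nu}$ is the Hilfer derivative of order $0<\mu\le1$ and type $0\le\nu\le1$, $\lambda=\mu+\nu-\mu\nu$, and $0=t_0<t_1<\dots<t_{l+1}=T$. The operator $-A$ generates a bounded positive $C_0$-semigroup on a Banach space $E$ with a normal cone, the maps $\phi_k$ are continuous, and $g$ is mixed monotone. Condition \eqref{eq:lipschitz} is replaced by
\begin{equation}\label{eq:majorant}
g(t,z,y)-g(t,y,z)\le\omega(t,z)-\omega(t,y),\qquad y\le z,
\end{equation}
with $\omega$ increasing in its second argument. For the basic mixed monotone nonlinearity $g(t,y,z)=P(t,y)-R(t,z)$, with $P$ and $R$ increasing, this holds automatically with $\omega=P+R$.

Theorem \ref{th:main} assumes that $g$ and $\omega$ are continuous and order bounded. It also assumes that the cone is regular, or the semigroup is compact, or $\omega$ satisfies a non-compactness condition along monotone sequences. The conclusion is that, for a dense $G_\delta$ set of forcing terms $h$, the scheme \eqref{eq:iteration} converges from every initial pair to a unique mild solution. The forcing is measured in the supremum norm, weighted near the points $t_k$ when $\lambda<1$. In a regular cone no compactness is assumed, so the existence of the solution is part of the assertion. To the author's knowledge the result is new even for $x'=P(t,x)-R(t,x)+h(t)$ in $\R^d$.

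The proof has two main ingredients. First, for the auxiliary equation with the increasing nonlinearity $2\omega$, a small delayed feedback makes the minimal or the maximal solution follow any given solution. The delay is Tonelli's classical device. The argument is a category analogue of the stochastic principle that a strong solution and uniqueness in law give pathwise uniqueness \cite{Ch}. Second, the midpoint of an upper and a lower iterate of the auxiliary equation solves the original equation with a nearby forcing, and these two iterates trap the mixed monotone scheme.

Section 2 fixes the notation and proves the lemmas. Section 3 contains the main theorem, a version for unbounded nonlinearities and the counterexamples. Section 4 comments on the scope of the results, and Section 5 treats a reaction--diffusion system.

\section{Essential notions}

The real Banach space $E$ is ordered by a closed cone $N$, which is normal: $0\le x\le y$ implies $\|x\|\le\tilde N\|y\|$. The cone is \emph{regular} if every monotone order bounded sequence converges. The words increasing and decreasing are used in the wide sense. A map $g(t,y,z)$ is \emph{mixed monotone} if it is increasing in $y$ and decreasing in $z$. The Kuratowski measure of non-compactness is denoted by $\alpha$, and the Riemann--Liouville integral by $I^\mu$.

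The semigroup $Q$ generated by $-A$ is positive, and $\|Q(t)\|\le M$ with $M\ge1$. For $\mu=1$ put $K=S=Q$. For $\mu<1$ put, as in \cite{GT,RS},
\[
K(t)=\mu t^{\mu-1}\int_0^\infty s\,\xi_\mu(s)Q(t^\mu s)\,ds,\qquad S=I^{\nu(1-\mu)}K,
\]
where $\xi_\mu$ is the Wright probability density. These operators are positive and strongly continuous for $t>0$. Moreover $\|K(t)\|\le Mt^{\mu-1}$, and $t^{1-\lambda}S(t)$ extends to a strongly continuous family on $J=[0,T]$.

Two further properties hold when $\mu<1$. With $\zeta(s)=s\xi_\mu(s)$, a substitution gives $K(t)=\mu t^{-1}\int_0^\infty\zeta(st^{-\mu})Q(s)\,ds$. Since dilations are continuous in $L^1$, the kernel $K$ is continuous in the operator norm for $t>0$. If $Q(t)$ is compact for $t>0$, then $Q$ is norm continuous there, and the same formula shows that $K(t)$ is compact.

\begin{definition}
Let $J_k=(t_k,t_{k+1}]$ and $\rho(t)=t-t_k$ for $t\in J_k$. The state space $X=PC_{1-\lambda}(J,E)$ consists of the functions $x$ that are continuous on each $J_k$ and for which $\rho^{1-\lambda}x$ has a right limit at each $t_k$, $0\le k\le l$. Its norm is $\|x\|_X=\sup\rho^{1-\lambda}\|x\|$.

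If $\lambda=1$, put $\kappa=0$ and let the forcing space be $Y=X$. If $\lambda<1$, fix any $\kappa$ with $0<\kappa<1-\lambda+\mu$, and let $Y$ consist of the functions $h$ that are continuous on each $J_k$ and for which $\rho^\kappa h$ has right limit zero at each $t_k$. In both cases $\|h\|_Y=\sup\rho^\kappa\|h\|$.
\end{definition}

Both spaces are complete, and $\kappa<1$ because $\mu\le\lambda$. The pointwise order of $X$ is normal with constant $\tilde N$. For $\sigma>0$ define
\[
\K v(t)=\int_0^tK(t-s)v(s)\,ds,\qquad
\K_\sigma v(t)=\int_{(t-\sigma)_+}^tK(t-s)v(s)\,ds.
\]

\begin{lemma}\label{lem:K}
The operator $\K:Y\to X$ is bounded and positive. If $l=0$, the same is true of $\K_\sigma$, its norm tends to zero as $\sigma\to0$, and
\begin{equation}\label{eq:interpolation}
\|\K v\|_X\le\|\K_\sigma\|\,\|v\|_Y+MT^{1-\lambda}\sigma^{\mu-1}\|v\|_{L^1}.
\end{equation}
\end{lemma}
\begin{proof}
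If $v$ is bounded and has finitely many discontinuities, then
\[
\K_\sigma v(t)=\int_0^{\min\{t,\sigma\}}K(s)v(t-s)\,ds
\]
is continuous on $J$ by dominated convergence, and so is $\K v=\K_Tv$. The bounded members of $Y$ are dense in $Y$, so only the estimates remain to be proved.

For $t>t_k$, the part of $v$ on $J_k$ contributes at most $c(t-t_k)^{\mu-\kappa}\|v\|_Y$ to either integral. Since $1-\lambda+\mu-\kappa>0$, boundedness follows. Let $l=0$ and $\sigma<\tau/2$. Considering $t\le\tau$ and $t>\tau$ separately gives
\[
\|\K_\sigma\|\le\max\big\{c\tau^{1-\lambda+\mu-\kappa},\ MT^{1-\lambda}(\tau/2)^{-\kappa}\sigma^\mu/\mu\big\}.
\]
Hence $\|\K_\sigma\|\to0$. Finally, $\|K(s)\|\le M\sigma^{\mu-1}$ for $s\ge\sigma$, which gives \eqref{eq:interpolation}.
\end{proof}

\begin{definition}
A map $F:(0,T]\times E^j\to E$, $j=1,2$, is \emph{admissible} if the following two conditions hold.
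\begin{enumerate}
\item It is continuous on each $J_k\times E^j$ and, when $\lambda=1$, extends continuously from this set to $\overline{J_k}\times E^j$.
\item It is order bounded: there is $b\in Y$ with $-b(t)\le F(t,x)\le b(t)$ for all $t$ and all $x\in E^j$.
\end{enumerate}
The function $t\mapsto F(t,x(t))$ is denoted by $F(x)$.
\end{definition}

\begin{lemma}\label{lem:substitution}
If $F$ is admissible, then $F:X^j\to Y$ is continuous and has bounded range.
\end{lemma}
\begin{proof}
Normality gives $\|F(t,x)\|\le(2\tilde N+1)\|b(t)\|$. If $x_n\to x$ in $X^j$, then $F(x_n)\to F(x)$ uniformly on compact subsets of $J_k$, and on all of $J_k$ when $\lambda=1$. When $\lambda<1$, the region near $t_k$ is controlled by $\rho^\kappa\|b\|\to0$.
\end{proof}

For a bounded sequence in $E$ put $\osc(x_n)=\lim_{n\to\infty}\sup_{i,j\ge n}\|x_i-x_j\|$.

\begin{lemma}\label{lem:osc}
Every bounded monotone sequence satisfies
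\[
\alpha(\{x_n\})\le\osc(x_n)\le\tilde N\alpha(\{x_n\}).
\]
\end{lemma}
\begin{proof}
The first inequality holds because finitely many terms do not affect $\alpha$. If $d>\alpha(\{x_n\})$, some subsequence has diameter less than $d$. Any two sufficiently late terms lie between two terms of this subsequence, so their distance is at most $\tilde Nd$.
\end{proof}

The next lemma says that the effect of a forcing can be almost cancelled by a correction applied slightly later.

\begin{lemma}\label{lem:delay}
Let $l=0$ and $\varepsilon>0$. There are $\sigma>0$ and a linear operator $\Theta:Y\to Y$ with
\[
\|\Theta\|\le2M,\qquad\|\K(I-\Theta)\|_{Y\to X}\le\varepsilon,
\]
such that $\Theta e=0$ on $(0,\sigma]$ and, for $t>\sigma$, the value $\Theta e(t)$ depends on $e$ only through $e(t-\sigma)$.
\end{lemma}
\begin{proof}
Let $\chi$ be a continuous function with values in $[0,1]$, equal to $0$ on $[0,\tau]$ and to $1$ on $[2\tau,\infty)$. One has $\|(1-\chi)e\|_{L^1}\le c\tau^{1-\kappa}\|e\|_Y$. By \eqref{eq:interpolation}, $\tau$ can therefore be fixed so that $\|\K((1-\chi)e)\|_X\le\frac\varepsilon2\|e\|_Y$ for all $e\in Y$.

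For $0<\sigma\le\tau$, let $B_\sigma=I$ if $\mu<1$ and $B_\sigma=Q(\sigma)$ if $\mu=1$. Extend $\chi e$ and $K$ by zero to the left of the origin, and put
\[
\Theta e(t)=B_\sigma(\chi e)(t-\sigma).
\]
Wherever this is nonzero, $t\le2(t-\sigma)$. Hence $\|\Theta\|\le2M$. A change of variable gives
\[
\|\K(\chi e)(t)-\K\Theta e(t)\|\le\tau^{-\kappa}\|e\|_Y\int_0^T\|K(s)-K(s-\sigma)B_\sigma\|\,ds.
\]
The last integral tends to zero with $\sigma$. For $\mu<1$ this is because $K$ is Bochner integrable in the operator norm. For $\mu=1$ the integrand is bounded and vanishes for $s>\sigma$. It remains to take $\sigma$ small.
\end{proof}

The following approximation argument is that of Lasota and Yorke \cite{LY}. It uses their lemma that a continuous map into a Banach space is a uniform limit of locally Lipschitz maps. The lemma is proved by a locally Lipschitz partition of unity and holds on any metric space.

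\begin{lemma}\label{lem:dense}
Let $l=0$, $\psi\in X$, and let $f:(0,T]\times E\to E$ be admissible. Then $\{v-f(\psi+\K v):v\in Y\}$ is dense in $Y$.
\end{lemma}
\begin{proof}
Fix $h\in Y$ and $\varepsilon>0$. Approximate $f$ uniformly by a locally Lipschitz map, on $J\times E$ if $\lambda=1$ and on $(0,T]\times E$ otherwise. In the second case multiply the approximation by a Lipschitz cutoff that vanishes near $t=0$. Since $t^\kappa\|b(t)\|\to0$ in that case, either construction yields a bounded locally Lipschitz map $f_\varepsilon$ on $J\times E$ with $\|f_\varepsilon(x)-f(x)\|_Y\le\varepsilon$ for all $x\in X$.

Consider the equation $x=\psi+\K(h+f_\varepsilon(x))$. It is solvable near zero, by the contraction principle if $\lambda=1$, and because $f_\varepsilon$ vanishes there if $\lambda<1$. The contraction principle also extends a solution on $(0,\tau]$, $\tau<T$, beyond $\tau$. A solution on $(0,\tau)$ extends to $\tau$, by the boundedness of $f_\varepsilon$ and the first sentence of the proof of Lemma \ref{lem:K}. A maximal solution $x$ therefore belongs to $X$. For $v=h+f_\varepsilon(x)$ one has $\|v-f(\psi+\K v)-h\|_Y\le\varepsilon$.
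\end{proof}

\begin{definition}[see \cite{RS}]
Let $g$ be admissible, let the maps $\phi_k:E\times E\to E$ be continuous, and let $h\in Y$. Define the continuous operator $\G_h:X\times X\to X$ by
\[
\G_h(y,z)(t)=S(t)x_0+\sum_{0<t_k<t}S(t-t_k)\phi_k(y(t_k),z(t_k))+\K\big(h+g(y,z)\big)(t).
\]
A \emph{mild solution} of \eqref{eq:system} is a function $x\in X$ with $x=\G_h(x,x)$. Two functions $y,z\in X$ are \emph{coupled quasi-solutions} if $y=\G_h(y,z)$ and $z=\G_h(z,y)$.
\end{definition}

\begin{definition}\label{def:stable}
For $\theta>0$, a \emph{$\theta$-chain of length $n$} is a sequence $(y_i,z_i)_{i=0}^n$ in $X\times X$ such that
\[
\|y_{i+1}-\G_h(y_i,z_i)\|_X\le\theta,\qquad\|z_{i+1}-\G_h(z_i,y_i)\|_X\le\theta\qquad(0\le i<n).
\]
The initial pair is arbitrary. Let $D_h(n,\theta)\subset X$ be the set of the final terms $y_n$ and $z_n$ of all such chains. The forcing $h$ is \emph{stable} if $\inf_{n,\theta}\diam D_h(n,\theta)=0$.
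\end{definition}

\begin{lemma}\label{lem:stable}
The stable forcing terms form a $G_\delta$ subset of $Y$. If $h$ is stable, there is a mild solution $x$ each of whose neighbourhoods contains some $D_h(n,\theta)$. It has the following properties.
\begin{enumerate}[\rm(a)]
\item The pair $(x,x)$ is the only pair of coupled quasi-solutions. In particular $x$ is the only mild solution.
\item If $y_{n+1}-\G_h(y_n,z_n)\to0$ and $z_{n+1}-\G_h(z_n,y_n)\to0$ in $X$, then $y_n\to x$ and $z_n\to x$.
\item Any sequence of mild solutions whose data tend to $(x_0,h)$ in $E\times Y$ tends to $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\|\K(h'-h)\|_X\le\theta/2$, then $D_{h'}(n,\theta/2)\subset D_h(n,\theta)$. So for each $\varepsilon>0$ the condition $\inf_{n,\theta}\diam D_h(n,\theta)<\varepsilon$ defines an open set. This proves the first assertion.

The sets $D_h(n,\theta)$ are nonempty, and they decrease as $n$ increases and $\theta$ decreases. If $h$ is stable, completeness shows that their closures shrink to one point $x$. This gives (b). Passing to the limit in the exact iteration gives $x=\G_h(x,x)$. Assertions (a) and (c) follow by considering constant chains.
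\end{proof}

\section{Main Results}

\begin{theorem}\label{th:main}
Let $E$ be a Banach space with a normal cone, and let $-A$ generate a bounded positive $C_0$-semigroup $Q$. Let $0<\mu\le1$, $0\le\nu\le1$, $x_0\in E$, and let $\phi_1,\dots,\phi_l$ be continuous. Assume the following.

\smallskip\noindent
$H(1).$ The map $g$ is admissible and mixed monotone.

\smallskip\noindent
$H(2).$ There is an admissible map $\omega(t,x)$, increasing in $x$, such that
\[
g(t,z,y)-g(t,y,z)\le\omega(t,z)-\omega(t,y)\qquad\text{whenever }y\le z.
\]

\noindent
$H(3).$ The cone is regular, or $Q(t)$ is compact for $t>0$, or there is $L_1\ge0$ such that
\[
\alpha(\{\omega(t,x_n)\})\le L_1\,\alpha(\{x_n\})
\]
for every $t$ and every monotone order bounded sequence $(x_n)$.

\smallskip\noindent
Then the stable forcing terms form a dense $G_\delta$ subset of $Y$. For each of them the system \eqref{eq:system} has exactly one mild solution $x$, and both sequences of the iteration \eqref{eq:iteration}, with $\G=\G_h$, converge to $x$ in $X$ from every initial pair.
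\end{theorem}

\begin{proof}
By Lemma \ref{lem:stable}, only density has to be proved. Let $b\in Y$ be a common order bound for $g$ and $\omega$. In Steps 1--5 it is assumed that $l=0$, but $S(\cdot)x_0$ is replaced by an arbitrary $\psi\in X$. Thus
\[
\G_h(y,z)=\psi+\K(h+g(y,z)),
\]
and Definition \ref{def:stable} is applied to this operator. The impulses are restored in Step 6.

\step{1}{Extremal solutions of an auxiliary equation.}
Put $F=2\omega$. For $a\in Y$ consider
\begin{equation}\label{eq:auxiliary}
u=\psi+\K(a+F(u)).
\end{equation}
Let $\underline u_n(a)$ and $\overline u_n(a)$ be the iterates of the right-hand side, starting from $\psi+\K(a-2b)$ and $\psi+\K(a+2b)$ respectively. The first sequence increases and the second decreases. Also $\underline u_n(a)\le\overline u_n(a)$, and every solution of \eqref{eq:auxiliary} lies between these two functions. Each iterate depends continuously on $(a,\psi)$.

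Let $(u_n)$ be either sequence, and put $\varphi(t)=\osc(u_n(t))$. The claim is that $\varphi=0$. Suppose first that $Q$ is compact. On $[\sigma,T]$ the kernel $K$ is then a uniform limit of step functions whose values are compact operators. The functions $F(u_n)$ are bounded in $L^1$, so the vectors $(\K-\K_\sigma)F(u_n)(t)$ form a relatively compact set. By Lemma \ref{lem:K} the set $\{u_n(t)\}$ is relatively compact too, and Lemma \ref{lem:osc} gives $\varphi(t)=0$.

A regular cone satisfies the last alternative of $H(3)$ with $L_1=0$, so only that alternative remains. The function $\varphi$ is measurable and $\varphi(t)\le ct^{\mu-\kappa}$. Dominated convergence and Lemma \ref{lem:osc} give
\begin{align*}
\varphi(t)&\le M\int_0^t(t-s)^{\mu-1}\osc\big(F(s,u_n(s))\big)\,ds\\
&\le2M\tilde NL_1\int_0^t(t-s)^{\mu-1}\varphi(s)\,ds.
\end{align*}
Iterating this inequality gives $\varphi=0$.

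Consequently $F(u_n)$ converges pointwise, and hence in $L^1$. By \eqref{eq:interpolation} the sequence $(u_n)$ is Cauchy in $X$, and by Lemma \ref{lem:substitution} its limit solves \eqref{eq:auxiliary}. The two limits are the minimal solution $\underline u(a)$ and the maximal solution $\overline u(a)$. Like the iterates, they are \emph{causal}: their restrictions to $(0,t]$ depend only on the restriction of $a$ to $(0,t]$.

\step{2}{An extremal solution can follow any solution.}
Let $U$ be either of the maps $\underline u,\overline u$, and let $u$ be any solution of \eqref{eq:auxiliary} with forcing $a$. It will be shown that there are $a_j\in Y$ with
\begin{equation}\label{eq:tracking}
a_j\to a\ \text{ in }Y,\qquad U(a_j)\to u\ \text{ in }X.
\end{equation}
Take $\Theta_j$ and $\sigma_j$ from Lemma \ref{lem:delay} with $\varepsilon=1/j$, and define $\Phi_j:Y\to Y$ by
\[
\Phi_j(a')=a-\Theta_j\big(F(U(a'))-F(u)\big).
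\]
All values of $\Phi_j$ agree on $(0,\sigma_j]$. By causality, if two arguments agree up to time $t$, their images agree up to time $t+\sigma_j$. Therefore the iterate $\Phi_j^n$ is a constant map when $n\sigma_j\ge T$, and its value $a_j$ is a fixed point of $\Phi_j$. No continuity of $U$ is needed for this.

Put $e_j=F(U(a_j))-F(u)$. Subtracting the equations for $U(a_j)$ and $u$ gives
\[
U(a_j)-u=\K(a_j-a+e_j)=\K(I-\Theta_j)e_j.
\]
The functions $e_j$ are bounded in $Y$, so $U(a_j)\to u$. The continuity of $F$ at $u$ now gives $e_j\to0$. Hence $\|a_j-a\|_Y\le2M\|e_j\|_Y\to0$, which proves \eqref{eq:tracking}.

\step{3}{Most trajectories are both minimal and maximal.}
For $v\in Y$ put
\[
u_v=\psi+\K v,\qquad a_v=v-F(u_v).
\]
Both depend continuously on $v$, and $u_v$ solves \eqref{eq:auxiliary} with forcing $a_v$. Let
\[
V_-=\{v\in Y:u_v=\underline u(a_v)\},\qquad V_+=\{v\in Y:u_v=\overline u(a_v)\}.
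\]
Since $\underline u_n(a_v)\le\underline u(a_v)\le u_v$, Step 1 and normality give
\[
V_-=\bigcap_{i\ge1}\bigcup_{n\ge0}\big\{v:\|u_v-\underline u_n(a_v)\|_X<1/i\big\}.
\]
So $V_-$ is a $G_\delta$ set. Given $v\in Y$, apply \eqref{eq:tracking} to $u_v$ and $a_v$ with $U=\underline u$, and put $v_j=a_j+F(\underline u(a_j))$. Then $v_j\to v$, while $u_{v_j}=\underline u(a_j)$ and $a_{v_j}=a_j$. Hence $v_j\in V_-$, and $V_-$ is dense. The same argument applies to $V_+$. By Baire's theorem, $V=V_-\cap V_+$ is dense in $Y$.

\step{4}{Trapping the mixed monotone iteration.}
For $h\in Y$, let $(\underline x_i(h),\overline x_i(h))$ be the iterates \eqref{eq:iteration} that start from
\[
\underline x_0(h)=\psi+\K(h-b),\qquad\overline x_0(h)=\psi+\K(h+b).
\]
By $H(1)$, the order intervals $[\underline x_i(h),\overline x_i(h)]$ are nonempty and nested, and they contain every solution of $x=\G_h(x,x)$. Their endpoints are continuous in $h$. Therefore, for $\varepsilon>0$, the set
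\[
W_\varepsilon=\{h\in Y:\|\overline x_i(h)-\underline x_i(h)\|_X<\varepsilon\text{ for some }i\}
\]
is open. The aim of this step is to show that it is dense.

Fix $v\in V$ and write $a=a_v$. For $\sigma>0$ put $\delta=2\K_\sigma b\ge0$, and define
\[
u_0^\pm=\psi\pm\delta+\K(a\pm2b),\qquad
u_{n+1}^\pm=\psi\pm\delta+\K\big(a+2\omega(u_n^\pm)\big).
\]
By induction, $u_n^-\le u_{n+1}^-\le u_{n+1}^+\le u_n^+$. Fix $n$ and put
\[
m=\tfrac12(u_{n+1}^++u_{n+1}^-),\qquad r=\tfrac12(u_{n+1}^+-u_{n+1}^-),\qquad d=\omega(u_n^+)-\omega(u_n^-)\ge0.
\]
Adding and subtracting the two recursions gives
\begin{equation}\label{eq:midpoint}
m=\psi+\K\big(a+\omega(u_n^+)+\omega(u_n^-)\big),\qquad r=\K d+2\K_\sigma b.
\end{equation}
The first identity says that $m=\G_{h'}(m,m)$ for the forcing
\[
h'=a+\omega(u_n^+)+\omega(u_n^-)-g(m,m)\in Y.
\]
Write $\underline x_i,\overline x_i$ for the iterates that belong to $h'$, so that $\underline x_i\le m\le\overline x_i$. The claim is that
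\begin{equation}\label{eq:trap}
m-r\le\underline x_i\le\overline x_i\le m+r\qquad\text{on }(0,\min\{i\sigma,T\}].
\end{equation}
For $i=0$ there is nothing to prove. Suppose that \eqref{eq:trap} holds for $i$, and consider the nonnegative functions
\[
d^+=g(\overline x_i,\underline x_i)-g(m,m),\qquad d^-=g(m,m)-g(\underline x_i,\overline x_i).
\]
Each of them is at most $2b$ everywhere. Up to time $i\sigma$ one has $u_n^-\le\underline x_i\le\overline x_i\le u_n^+$, and there $H(2)$ gives
\[
d^++d^-\le\omega(\overline x_i)-\omega(\underline x_i)\le d.
\]
Let $t\le\min\{(i+1)\sigma,T\}$. Splitting the integral at $(t-\sigma)_+$ and using \eqref{eq:midpoint},
\[
\K d^\pm(t)\le\K d(t)+2\K_\sigma b(t)=r(t).
\]
Since $\overline x_{i+1}=m+\K d^+$ and $\underline x_{i+1}=m-\K d^-$, this proves \eqref{eq:trap} for $i+1$. Taking $i\sigma\ge T$ yields
\begin{equation}\label{eq:gap}
\|\overline x_i(h')-\underline x_i(h')\|_X\le\tilde N\|u_{n+1}^+-u_{n+1}^-\|_X.
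\end{equation}

It remains to choose $n$ and $\sigma$. As $\sigma\to0$ one has $\delta\to0$ in $X$. Hence $u_n^-\to\underline u_n(a)$ and $u_n^+\to\overline u_n(a)$ for each fixed $n$. Because $v\in V$, both $\underline u_n(a)$ and $\overline u_n(a)$ tend to $u_v$ as $n\to\infty$. Choosing first $n$ large and then $\sigma$ small therefore brings the four functions $u_n^\pm$, $u_{n+1}^\pm$ arbitrarily close to $u_v$. Then $h'\in W_\varepsilon$ by \eqref{eq:gap}, and $h'$ is arbitrarily close to
\[
a_v+2\omega(u_v)-g(u_v,u_v)=v-g(u_v,u_v).
\]
Thus the closure of $W_\varepsilon$ contains $v-g(u_v,u_v)$ for every $v\in V$. By Step 3 and continuity, it contains this function for every $v\in Y$. Lemma \ref{lem:dense}, with $f(t,x)=g(t,x,x)$, shows that $W_\varepsilon$ is dense. By Baire's theorem, $W=\bigcap_{j\ge1}W_{1/j}$ is dense in $Y$.

\step{5}{Every $h\in W$ is stable.}
Given $\varepsilon>0$, choose $n$ with $\|\overline x_n(h)-\underline x_n(h)\|_X<\varepsilon$. A $\theta$-chain of length $n+1$ satisfies
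\begin{equation}\label{eq:chain}
y_{i+1}=\psi_i^-+\K(h+g(y_i,z_i)),\qquad z_{i+1}=\psi_i^++\K(h+g(z_i,y_i)),
\end{equation}
where $\|\psi_i^\pm-\psi\|_X\le\theta$. Define $(y_i',z_i')$ and $(y_i'',z_i'')$ for $1\le i\le n+1$ by the same recursion \eqref{eq:chain}, starting from
\begin{align*}
y_1'&=\psi_0^-+\K(h-b),&z_1'&=\psi_0^++\K(h+b),\\
y_1''&=\psi_0^-+\K(h+b),&z_1''&=\psi_0^++\K(h-b).
\end{align*}
Mixed monotonicity gives $y_i'\le y_i\le y_i''$ and $z_i''\le z_i\le z_i'$.

The four bounds do not involve $(y_0,z_0)$. They are continuous functions of the finitely many terms $\psi_i^\pm$. When all these terms equal $\psi$,
\[
y_{n+1}'=z_{n+1}''=\underline x_n(h),\qquad y_{n+1}''=z_{n+1}'=\overline x_n(h).
\]
For small $\theta$ the four bounds are within $\varepsilon$ of these values. By normality, $y_{n+1}$ and $z_{n+1}$ are then within $(3\tilde N+1)\varepsilon$ of $\underline x_n(h)$. Hence $h$ is stable.

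\step{6}{The impulses.}
The restriction of $\G_h(y,z)$ to $(0,t_k]$ depends only on the restrictions of $h$, $y$ and $z$ to this interval. Stability on $(0,t_k]$ is therefore well defined. Steps 4 and 5 show that the stable forcing terms on $(0,t_1]$ are dense. By induction it suffices to show that a stable forcing on $(0,t_k]$, $k\le l$, has a dense set of stable extensions to $(0,t_{k+1}]$.

Fix such a forcing, and let $x$ be its solution on $(0,t_k]$. For $t\in J_k$,
\[
\G_h(y,z)(t)=\Psi(y,z)(t)+\int_{t_k}^tK(t-s)\big[h(s)+g(s,y(s),z(s))\big]\,ds,
\]
where $\Psi$ collects the initial term, the first $k$ impulses and the integral over $(0,t_k]$. It depends only on the restrictions of $y,z$ to $(0,t_k]$, and it is continuous with values in the state space over $J_k$. Apply Steps 1--5 on $J_k$ with $\psi=\Psi(x,x)$. They give a dense set of choices of $h|_{J_k}$ that are stable for the problem on $J_k$ with this fixed $\psi$. Take any of them.

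Given $\varepsilon>0$, choose $n_2$ and $\theta_2$ so that the set $D_h(n_2,\theta_2)$ of the problem on $J_k$ has diameter less than $\varepsilon$. By Lemma \ref{lem:stable}, there are $n_1$ and $\theta\le\theta_2/2$ such that the set $D_h(n_1,\theta)$ of the problem on $(0,t_k]$ has diameter less than $\varepsilon$, and $\|\Psi(y,z)-\psi\|\le\theta_2/2$ for any two members $y,z$ of it.

Consider a $\theta$-chain of length $n_1+n_2$ on $(0,t_{k+1}]$. On $(0,t_k]$, its terms with index at least $n_1$ belong to $D_h(n_1,\theta)$. Their restrictions to $J_k$ therefore form a $\theta_2$-chain of length $n_2$ for the problem on $J_k$. The final terms of all such chains thus form a set of diameter less than $\varepsilon$. So the extension is stable, and the proof is complete.
\end{proof}

In a space of continuous functions the order bound can be removed by truncation. The next statement includes $E=\R^d$. It requires no growth condition in the Caputo case $\nu=1$ or in the case $\mu=1$.

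\begin{corollary}\label{cor:unbounded}
Let $E=C(\Sigma)$, with $\Sigma$ compact Hausdorff and the pointwise order. Keep the hypotheses of Theorem \ref{th:main}, but replace the admissibility of $g$ and $\omega$ by continuity on $J\times E\times E$ and $J\times E$. If $\lambda<1$, assume also that
\[
\|g(t,y,z)\|+\|\omega(t,y)\|\le c\,(1+\|y\|+\|z\|)^q,\qquad0\le q(1-\lambda)<\kappa.
\]
Then there is a dense $G_\delta$ set of $h\in Y$ for which \eqref{eq:system} has at most one mild solution, and every iteration \eqref{eq:iteration} that is bounded in $X\times X$ converges to $(x,x)$, where $x$ is a mild solution. This convergence holds in particular if the maps $\phi_k$ are mixed monotone and
\[
y_0\le z_0,\qquad y_0\le\G_h(y_0,z_0),\qquad\G_h(z_0,y_0)\le z_0.
\]
\end{corollary}
\begin{proof}
Let $\pi_j(t)x$ be the pointwise truncation of $x\in E$ at the levels $\pm j\rho(t)^{\lambda-1}$. Put
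\[
g_j(t,y,z)=g(t,\pi_j(t)y,\pi_j(t)z),\qquad\omega_j(t,x)=\omega(t,\pi_j(t)x).
\]
These maps are admissible. For $\lambda=1$, monotonicity bounds them by their values at the constants $\pm j$. For $\lambda<1$, a multiple of $\rho^{q(\lambda-1)}$ serves as $b$. The map $\pi_j(t)$ is increasing and $1$-Lipschitz, so $H(1)$--$H(3)$ hold for $g_j$ and $\omega_j$.

Let $h$ be stable for every $g_j$; such $h$ form a dense $G_\delta$ set. On pairs from the closed ball of radius $j$ in $X$, the operator $\G_h$ agrees with the $j$th truncated operator. Any two mild solutions, and any bounded iteration, lie in one such ball. The first two assertions now follow from Theorem \ref{th:main}. Under the last condition $\G_h$ is mixed monotone, and the iterates stay in the bounded set $[y_0,z_0]$.
\end{proof}

\begin{remark}
In \cite{RS}, mixed monotonicity is obtained by replacing $A$ with $A+CI$ and $g$ with $g(t,y,z)+(C+L)y-Lz$. For $C,L\ge0$ this adds $(C+2L)x$ to $\omega$. The $L$-quasi solutions are the coupled quasi-solutions of the modified system. The linear terms are not order bounded, but Corollary \ref{cor:unbounded} allows them, with $\kappa>1-\lambda$ if $\lambda<1$.
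\end{remark}

The conclusion of Theorem \ref{th:main} cannot hold for every forcing. Put
\[
\eta(s)=\sgn(s)\min\{|s|^{1/2},1\},\qquad
w_*(t)=\Big(\frac{\Gamma(\mu+1)}{\Gamma(2\mu+1)}\Big)^2t^{2\mu},
\]
and take $T$ so small that $w_*(T)\le1$. Then
\begin{equation}\label{eq:root}
w_*=I^\mu\eta(w_*),
\end{equation}
so the equation $x=I^\mu\eta(x)$ has the three solutions $0$ and $\pm w_*$. The next theorem shows that the majorant, the order bound and $H(3)$ cannot be omitted. It also shows that, for $\mu<1$, the space $Y$ cannot be replaced by a H\"older space.

\begin{theorem}\label{th:sharp}
Let $A=0$, $\nu=1$, $l=0$, $x_0=0$ and $w_*(T)\le1$, so that $X=Y=C(J,E)$ and $\K=I^\mu$.
\begin{enumerate}[\rm(i)]
\item On $E=\R$ there is a map $g$ satisfying $H(1)$ for which no forcing is stable.
\item There are a Banach lattice with a regular cone and a continuous, norm bounded, increasing map $\omega$ on it such that, with $g(t,y,z)=\omega(y)$, no forcing gives exactly one mild solution.
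\item There are a compact metric space $\Sigma$ and maps $g,\omega$ on $E=C(\Sigma)$ satisfying $H(1)$ and $H(2)$ for which no $h$ with $\|h\|_Y\le1$ is stable.
\item If $\mu<1$, there are maps $g,\omega$ on $E=\R$ satisfying $H(1)$--$H(3)$ for which no H\"older continuous forcing is stable.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $g(t,y,z)=\eta((y-z)/2)$. By \eqref{eq:root}, the functions $I^\mu h-w_*$ and $I^\mu h+w_*$ are distinct coupled quasi-solutions for every $h$.

\smallskip
(ii) Let $E=c_0(\mathcal I)$ with $\mathcal I$ uncountable, and let $\omega$ apply $\eta$ to each coordinate. The cone of $E$ is regular, and $\omega$ has the stated properties. Suppose that $x$ is a mild solution with forcing $h$. The ranges of $x$ and $h$ are separable, so both functions vanish identically in some coordinate. Replacing this coordinate of $x$ by $w_*$ gives a second solution.

\smallskip
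(iii) Let $B$ be the closure in $C(J,\R)$ of $\{I^\mu a:a\in C(J,\R),\ |a|\le1\}$. It is compact by the Arzel\`a--Ascoli theorem. Let $\Sigma$ be the product space of all sequences $\gamma=(\gamma_0,\gamma_1,\dots)$ in $B$, and let $\pi\gamma=(\gamma_1,\gamma_2,\dots)$. Define
\[
\omega(t,x)(\gamma)=\eta\big(x(\pi\gamma)-\gamma_0(t)\big),\qquad g(t,y,z)=\omega(t,y).
\]
Since $B$ is equicontinuous, these maps are continuous. They satisfy $H(1)$ and $H(2)$ with $b=1$.

Let $\|h\|_Y\le1$. The formula $\Phi(\gamma)(t)=(I^\mu h)(t)(\gamma)$ defines a continuous map $\Phi:\Sigma\to B$. For each $n$ the conditions
\[
\gamma_i=\Phi(\pi^{i+1}\gamma),\qquad0\le i\le n,
\]
define a closed subset of $\Sigma$. It is nonempty, since the coordinates after the $n$th can be chosen freely and the others determined backwards. By compactness some $\gamma$ satisfies the conditions for all $i$.

With the iterates of Step 4, put $d_{n,i}(t)=\overline x_n(t)(\pi^i\gamma)-\Phi(\pi^i\gamma)(t)$. Then $d_{0,i}=I^\mu1\ge w_*$ and $d_{n+1,i}=I^\mu\eta(d_{n,i+1})$. By \eqref{eq:root} and induction, $d_{n,i}\ge w_*$ for all $n$ and $i$. In the same way the corresponding functions for $\underline x_n$ are at most $-w_*$. Thus $\|\overline x_n-\underline x_n\|_X\ge2w_*(T)$ for every $n$, and $h$ is not stable.

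\smallskip
(iv) Let $(c_j)_{j\ge1}$ enumerate the rationals. Put $\ell(0)=0$ and
\[
\ell(s)=\frac{\sgn s}{\log(e+1/|s|)}\quad(s\ne0),\qquad\Omega(s)=\sum_{j\ge1}2^{-j}\ell(s-c_j).
\]
The function $\Omega$ is continuous and increasing, and $|\Omega|\le1$. So $g(t,y,z)=\Omega(y)-\Omega(z)$ satisfies $H(1)$--$H(3)$ with $\omega=2\Omega$ and $b=2$. The mild solution is $x=I^\mu h$. The iterates of Step 4 are $x\mp r_n$, where
\[
r_0=I^\mu2,\qquad r_{n+1}=\mathcal Tr_n,\qquad\mathcal Tr=I^\mu\big[\Omega(x+r)-\Omega(x-r)\big].
\]

Let $h$ be H\"older continuous with exponent $2\beta$. One may assume that $0<2\beta<1-\mu$. By the Hardy--Littlewood theorem \cite[Theorem 3.1]{SKM}, the function $x(t)-h(0)t^\mu/\Gamma(\mu+1)$ is H\"older continuous with exponent $\mu+2\beta$. Since $x$ is either zero or nonconstant, there are $t_*\in(0,T)$ and $j$ with $x(t_*)=c_j$. Put
\[
r_*(t)=(t-t_*)_+^{\mu+\beta}=I^\mu\big[c\,(\cdot-t_*)_+^\beta\big](t),\qquad c=\frac{\Gamma(\mu+\beta+1)}{\Gamma(\beta+1)}.
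\]
On a sufficiently short interval $[t_*,t_*+\tau]$ one has $|x-c_j|\le r_*$. As $\ell$ decays at zero more slowly than any power, a further reduction of $\tau$ gives
\[
\Omega(x+r_*)-\Omega(x-r_*)\ge2^{-j}\ell(r_*)\ge c\,(t-t_*)^\beta
\]
on this interval. Hence $r_*\le\mathcal Tr_*\le r_0$ on $[0,t_*+\tau]$. The operator $\mathcal T$ is increasing and causal, so $r_n\ge r_*$ there for every $n$. Thus $h$ is not stable.
\end{proof}

\section{Observation}

Conditions such as $H(3)$ have been used to show that each sequence of the monotone scheme has a limit. Theorem \ref{th:main} shows that, under $H(1)$ and $H(2)$, they also make the two limits equal for generic forcing. This needs neither equicontinuity of the semigroup nor any condition on the impulses beyond continuity. The theorem includes compact semigroups, a case proposed in \cite{RS}. In parts (i) and (iv) of Theorem \ref{th:sharp} the mild solution is unique for every forcing, so the convergence proved here cannot be deduced from a uniqueness theorem alone.

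When $y_0=z_0$, the scheme reduces to the method of successive approximations. In particular, let $P,R:J\times\R^d\to\R^d$ be bounded, continuous and increasing in $x$ for the coordinate order, and fix $x_0$. For a dense $G_\delta$ set of $h\in C(J,\R^d)$, the problem
\[
x'=P(t,x)-R(t,x)+h(t),\qquad x(0)=x_0,
\]
has a unique solution, and Picard's iterates converge to it from every continuous starting function. The same holds with a Caputo derivative in place of $x'$.

The theorem does not decide whether a particular forcing is stable, and it gives no rate of convergence. It therefore does not contain the Lipschitz result of \cite{RS}, which applies to each given forcing. Genericity in a measure-theoretic sense is not claimed. Nonlocal and periodic conditions are not covered, since Steps 2 and 4 depend on causality.

\section{Example}

\begin{example}
Let $\Lambda\subset\R^n$ be any open set, let $1\le p<\infty$, and let $E=L^p(\Lambda,\R^d)$ with the componentwise order. For constants $\varkappa_1,\dots,\varkappa_d\ge0$ consider
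\begin{equation}\label{eq:example}
\left\{
\begin{array}{l}
D_{0+}^{\mu,\nu}x_i-\varkappa_i\nabla^2x_i=P_i(t,w,x)-R_i(t,w,x)+h_i(t,w),\quad i=1,\dots,d,\\[2pt]
\Delta I_{t_k}^{1-\lambda}x(t_k)=\phi_k(x(t_k),x(t_k)),\quad k=1,\dots,l,\\[2pt]
I_{0+}^{1-\lambda}x(0)=x_0,
\end{array}\right.
\end{equation}
where $w\in\Lambda$. Homogeneous Dirichlet conditions are imposed on the components with $\varkappa_i>0$. Some components may fail to diffuse and the domain may be unbounded, so the semigroup need not be compact.
\end{example}

\begin{theorem}
Let $x_0\in E$, and assume the following.

\smallskip\noindent
$E(1).$ The functions $P_i,R_i:J\times\Lambda\times\R^d\to\R$ are continuous, and are increasing in each coordinate of $x$.

\smallskip\noindent
$E(2).$ There is $b_0\in L^p(\Lambda)$ with $|P_i(t,w,x)|+|R_i(t,w,x)|\le b_0(w)$ for all $i,t,w,x$.

\smallskip\noindent
$E(3).$ The maps $\phi_k:E\times E\to E$ are continuous.

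\smallskip\noindent
Then, for a dense $G_\delta$ set of $h\in Y$, the system \eqref{eq:example} has a unique mild solution, and the mixed monotone iteration converges to it from every initial pair.
\end{theorem}
\begin{proof}
The linear part generates a positive contraction semigroup on $E$. Put
\[
g(t,y,z)=P(t,\cdot,y)-R(t,\cdot,z),\qquad\omega(t,x)=P(t,\cdot,x)+R(t,\cdot,x).
\]
These maps are continuous by dominated convergence, and they are order bounded by $(b_0,\dots,b_0)$. Hence $H(1)$ holds, and $H(2)$ holds with equality. The cone of $L^p$ is regular, which gives $H(3)$. Theorem \ref{th:main} applies.
\end{proof}

For instance, let $\Lambda$ be bounded, $d=2$, $\varkappa_1=1$ and $\varkappa_2=0$. One may take $P_1=P_2=\mathfrak c(x_1)$ and $R_1=R_2=\mathfrak c(x_2)$, where $\mathfrak c$ is the Cantor function extended by constants. This activator--inhibitor system has a non-compact semigroup and violates \eqref{eq:lipschitz} for every constant $c$.

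\end{document}
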